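\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{corollary*}{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\lo}{\mathrm{lg}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{\bf The optimal tail bound for the sum of bounded independent random variables can be approximated in polynomial time}
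\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest probability with which a sum of independent random variables can reach a threshold, when each variable lies in its own known interval and only the mean of the sum is constrained. Every Hoeffding-type inequality for this setting is an upper estimate of that probability. We compute it to within a factor $1+\eps$, however small it is, in time $\exp(\eps^{-O(1)})$ times a fixed polynomial in the input length. The interval lengths are arbitrary, and neither the threshold nor the mean is perturbed. We assume that the odds ratio of the threshold to the mean is bounded and that the Chernoff bound is bounded away from one. We obtain a similar result for deviations from an unknown mean, and we show that exact evaluation is \#P-hard in general.
\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent, with $X_i\in[0,b_i]$, and write $S=\sum_i X_i$. The inequality of \citet[Theorem 2]{hoeffding63} says that, for $x\ge 0$,
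\begin{equation}\label{eq:hoeffding}
\P(S-\E S\ge x)\le \exp\Big(-2x^2\Big/\sum_i b_i^2\Big).
\end{equation}
More can be said under the hypothesis $\E S\le\mu$. For that setting, \citet{loper} computed the best bound available from the Chernoff--Cram\'er method, by a convex program in two variables. Their purpose was to test the hypothesis from an observed value of $S$.

The ideal bound for such a test is the worst-case tail probability itself,
\begin{equation}\label{eq:V}
V_{\bb,\mu}(s)=\sup\big\{\P(S\ge s):\ X_i\in[0,b_i]\text{ independent},\ \E S\le\mu\big\}.
\end{equation}
Indeed, $V_{\bb,\mu}(S)$ is the smallest valid $p$-value that is a nonincreasing function of $S$. The best Chernoff--Cram\'er bound can exceed it by a factor of order $\sqrt n$. However, \eqref{eq:V} is a nonconvex problem in $n$ distributions, with a discontinuous objective whose value may be exponentially small.

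Earlier work approaches \eqref{eq:V} from three directions. The first is sharper inequalities. \citet{talagrand} identified a factor missing from Hoeffding's bounds. For equal lengths, \citet{bentkus} gave a binomial bound that is within a factor $e$ of the truth at integer thresholds. For unequal lengths, \citet{pinelis} gave a comparison with a normal tail. Exact answers have recently been found for two neighboring problems: variables with no upper bounds \citep{ling}, and adapted variables in a common interval \citep{storopoli}. The second direction is computable upper bounds \citep{jacquet,moucer,loper}, which are not guaranteed to approach \eqref{eq:V}. The third, and the closest to ours, is approximation schemes for optimizing the distribution of an independent sum \citep{li,daskalakis14,de}. These have an \emph{additive} error $\eps$, so they carry no information about a probability below $\eps$.

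In this article, we compute \eqref{eq:V} with an arbitrarily small \emph{relative} error in polynomial time, for arbitrary lengths $b_i$, under condition \eqref{eq:regular} below. The algorithm returns a valid tail bound together with distributions that attain it up to a factor $1+\eps$. To our knowledge, no such guarantee was available before. The same algorithm evaluates the best possible form of \eqref{eq:hoeffding}. We also show that, in contrast to the bound of \citet{loper}, the exact value of \eqref{eq:V} is \#P-hard to compute.

\section{Notation and preliminaries}

Let $\bb=(b_1,\ldots,b_n)$ have positive entries, put $B=\sum_i b_i$, and fix $0<\mu<s<B$. As in \citet{loper}, $\cM_{\bb,\mu}$ is the set of vectors $\bp$ of laws on the intervals $[0,b_i]$ whose means add up to at most $\mu$. We abbreviate $V=V_{\bb,\mu}(s)$. The supremum in \eqref{eq:V} is attained, by weak compactness. It is attained by laws with at most two atoms, which we call \emph{two-point laws}: the objective is affine in each law, and the extreme laws with a given mean have this form \citep[cf.][]{hoeffding55}.

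For $t,\lambda\ge0$, let
\begin{equation}\label{eq:psi}
\psi_i(t,\lambda)=\max_{X\in[0,b_i]}\big\{\log\E e^{tX}-\lambda\E X\big\},\qquad
g(t,\lambda)=\sum_i\psi_i(t,\lambda)+\lambda\mu-ts .
\end{equation}
\citet[Theorems 3.1 and 3.2]{loper} show that the worst-case Chernoff--Cram\'er bound is $e^{\varphi^*}$, where $\varphi^*=\min_{t,\lambda\ge0}g(t,\lambda)$. For $t,\lambda>0$, the maximum in $\psi_i$ is attained by the law on $\{0,b_i\}$ whose mean $\tau_i$ is the point of $[0,b_i]$ nearest to
\[
\frac1\lambda-\frac{b_i}{e^{tb_i}-1}.
\]
At a minimizer of $g$, we call these the \emph{reference laws}.

For $K\ge2$, we call the instance $(\bb,\mu,s)$ \emph{$K$-regular} if
\begin{equation}\label{eq:regular}
\frac{s/(B-s)}{\mu/(B-\mu)}\le K\qquad\text{and}\qquad \varphi^*\le-\frac1K .
\end{equation}
The first condition involves the lengths only through their sum. It holds whenever $\mu/B$ and $s/B$ stay away from $0$ and $1$, and also in Poisson-type regimes in which $s/\mu$ is bounded. The second says that the Chernoff--Cram\'er bound is not close to the trivial bound $1$.

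\section{Optimizing the worst-case tail probability}

All inputs are rational, and $L$ denotes their total length in bits.

\begin{theorem}\label{thm:main}
There is an absolute constant $A$ such that the following holds for each $K\ge2$. Given a $K$-regular instance and $\eps\in(0,1)$, a deterministic algorithm returns a number $U$ and two-point laws $\bp\in\cM_{\bb,\mu}$ with
\[
V_{\bb,\mu}(s)\ \le\ U\ \le\ (1+\eps)\,\P_{\bp}(S\ge s).
\]
Its running time is at most $\exp(C_K\eps^{-A})\,L^{A}$, where $C_K$ depends only on $K$.
\end{theorem}

The degree of the polynomial depends on neither $\eps$ nor $K$. Taking $\eps=(\log n)^{-1/A}$ gives, in polynomial time, a valid bound whose ratio to the best possible one tends to $1$ uniformly over $K$-regular instances.

The proof starts from the solution $(t,\lambda)$ of Loper and Regier's program. The amount by which a law falls short of the maximum in \eqref{eq:psi} is its \emph{deficiency}. We show that the $n$ deficiencies of a nearly optimal $\bp$ add up to only $O(\log\log n)$. This lets us split the variables into three groups.
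\begin{enumerate}
\item Variables with very large $tb_i$ can be given explicit Bernoulli laws that share one free parameter.
\item A small set of variables, which can be chosen in advance, absorbs all other laws that are far from their reference laws. We search over it by dynamic programming.
\item For the remaining variables, the characteristic function of the tilted sum is negligible except near a short arithmetic progression of frequencies. We search over them by linear programming.
\end{enumerate}

The optimal form of \eqref{eq:hoeffding} is $W_{\bb}(x)=\sup\P(S-\E S\ge x)$, where the supremum is over all independent $X_i\in[0,b_i]$. It needs no condition on an odds ratio.

\begin{corollary}\label{cor:general}
Fix $K\ge2$. If $\|\bb\|_2/K\le x<B$, then $W_{\bb}(x)$ can be computed within a factor $1+\eps$ in time $\exp(C_K\eps^{-A})$ times a fixed polynomial in $L$ and $B/(B-x)$.
\end{corollary}

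One might hope for an exact and efficiently solvable reformulation of \eqref{eq:V}, like the one for $\varphi^*$. Our last result rules this out unless $\mathrm{FP}=\#\mathrm{P}$.

\begin{theorem}\label{thm:hard}
Computing $V_{\bb,\mu}(s)$ within a factor $1+2^{-n-3}$, for arbitrary rational instances, is \#P-hard.
\end{theorem}

\section{Scope of the results}

The simulations of \citet{loper} use random lengths with $B=1$ and $\mu\in\{0.8,0.9,0.95\}$. There the odds ratio is below $25$ for every $s\le0.99$, whatever lengths are drawn. Theorem~\ref{thm:main} with $K=25$ thus covers all such thresholds at which their bound is at most $0.96$.

The theorem is a statement about complexity. Its constants are far too large for direct use, and we report no simulations. The hard instances in Theorem~\ref{thm:hard} have an exponentially small mean and violate \eqref{eq:regular}. We do not know whether exact evaluation is hard on regular instances, whether \eqref{eq:regular} can be dropped from Theorem~\ref{thm:main}, or whether the dependence on $1/\eps$ can be made polynomial.

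\appendix
\section*{Proofs}

We use several known devices. Exponential tilting is used as in \citet{bahadur}. Subadditivity of the Fourier seminorm below is used as in \citet{halasz}. Covering sums of indicators by matching power sums is due to \citet{daskalakis15}, and our proof of that step uses Taylor interpolation in the manner of \citet{barvinok}. Fourier sparsity was used to cover sums of integer variables by \citet{diakonikolas}. Candidates are evaluated by the rounding method of \citet{gopalan}.

\subsection*{Tilting and deficiency}

Fix a $K$-regular instance. The letters $c,C$ denote positive constants that depend only on $K$, and $x\asymp y$ means $cy\le x\le Cy$. Since $g\ge0$ when $t=0$ or $\lambda=0$, a minimizer has $t,\lambda>0$. We rescale $\bb,\mu,s$ so that $t=1$, and we write $\psi_i=\psi_i(1,\lambda)$ and $\xi(x)=(e^x-1)/x$. For $x\ge0$ we have $\xi\ge1$ and $(\log\xi)'\ge1/2$.

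For a law of $X_i$ on $[0,b_i]$, put
\[
a_i=\E X_i,\qquad \Lambda_i=\log\E e^{X_i},\qquad \Delta_i=\psi_i-\Lambda_i+\lambda a_i\ge0 .
\]
The tilted law has density $e^{X_i-\Lambda_i}$ with respect to the original one. Its mean, variance and characteristic function are $m_i$, $\sigma_i^2$ and $\phi_i$, and $a_i\le\Lambda_i\le m_i$. The symbols $a,\Lambda,\Delta,m,\sigma^2$ denote sums over $i$, and $\phi=\prod_i\phi_i$. A tilde marks tilted probabilities. For any laws and any event $\cE$,
\begin{equation}\label{eq:tilt}
\P(\cE)=e^{\Lambda-s}\,\tE[e^{s-S};\cE],\qquad \Lambda-s=\varphi^*-\Delta-\lambda(\mu-a).
\end{equation}
If $\P'$ is equivalent to $\P$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\log\P'(\cE)-\log\P(\cE)\ge\E\big[\log(d\P'/d\P)\mid\cE\big].
\end{equation}

A star marks the reference laws, and $\sigma_*^2=\sum_i\sigma_i^{*2}$. Stationarity of $g$ gives $\sum_i\tau_i=\mu$ and $\sum_i m_i^*=s$. Replacing a reference variable $X$ by $(1-\alpha)X$ or by $X+\alpha(b_i-X)$ cannot increase the objective in \eqref{eq:psi}. Differentiating at $\alpha=0$ yields
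\begin{equation}\label{eq:contract}
\lambda\tau_i\le m_i^*,\qquad b_i-m_i^*\le\lambda(b_i-\tau_i).
\end{equation}
Summing and using \eqref{eq:regular}, we get $1/K\le\lambda\le K$. Also $s-\mu\ge s-\Lambda^*=-\varphi^*\ge1/K$.

Fix a large constant $D_0\ge8K^2$. Call $i$ \emph{long} if $b_i>D_0$, and \emph{short} otherwise. For long $i$ we have $1+\xi(b_i)\tau_i=\xi(b_i)/\lambda$, so the tilted reference law has mass $\asymp b_ie^{-b_i}$ at $0$. Hence
\begin{equation}\label{eq:long}
\frac1{2K}\le\tau_i\le K,\qquad \sigma_i^{*2}\asymp b_i^3e^{-b_i},\qquad b_i-m_i^*\le\min(1,C\sigma_i^{*2}).
\end{equation}
For short $i$ and any law, integrating the variance along the tilt gives
\begin{equation}\label{eq:short}
m_i-a_i\asymp\sigma_i^2 .
\end{equation}
Let $\nu$ be the number of long indices, and let $x_\sh=\sum_{i\text{ short}}(m_i^*-\tau_i)$. Then
\begin{equation}\label{eq:size}
\nu+x_\sh\ge1/K,\qquad \sigma_*^2\le C(\nu+x_\sh)\le Cn .
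\end{equation}

\begin{lemma}\label{lem:stable}
Every law on $[0,b_i]$ satisfies $a_i\le C(1+\Delta_i)$ and
\[
(a_i-\tau_i)^2+\E\big[X_i\min(b_i-X_i,1)\big]\le C\Delta_i(1+\Delta_i).
\]
\end{lemma}

\begin{proof}
Drop the index $i$ and write $\xi=\xi(b)$. Then
\[
\Delta=\big[\psi-\log(1+\xi a)+\lambda a\big]+\log\frac{1+\xi a}{\E e^X},
\]
and both terms are nonnegative. The function $u\mapsto\log(1+\xi u)-\lambda u$ is maximal on $[0,b]$ at $\tau\le K$, and its second derivative is at most $-(1+u)^{-2}$. So the first term is at least $c(a-\tau)^2/(1+a)$, which gives the claims about $a$. Next,
\[
1+\xi x-e^x=x\big(\xi(b)-\xi(x)\big)\ge c\,\xi\,x\min(b-x,1).
\]
As $\log(1/y)\ge1-y$ and $1+\xi a\le\xi(1+a)$, the second term is at least $c\,\E[X\min(b-X,1)]/(1+a)$.
\end{proof}

\subsection*{A lower bound and a continuity estimate}

\begin{lemma}\label{lem:lower}
$V\ge c\,e^{\varphi^*}/(1+\sigma_*)$.
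\end{lemma}

\begin{proof}
We start from the reference laws. Subscripts $\sh$ and $\lo$ restrict $S$, $B$, $\mu$ and the tilted variance to the short and long indices. By \eqref{eq:short}, $\sigma_\sh^2\asymp x_\sh$. By \eqref{eq:tilt}, the lemma holds whenever
\begin{equation}\label{eq:window}
\tP(s\le S\le s+C)\ge c/(1+\sigma_*).
\end{equation}
Let $\nu_0$ be a large constant.

\emph{Case 1: $\nu\le\nu_0$.} Suppose first that $x_\sh\le1/(4K)$, so that $\nu\ge1$. Give each short variable the constant value $m_i^*$, and halve the mean of each long variable. These laws are feasible, and $\P(S\ge s)\ge2^{-\nu}\prod_{i\text{ long}}\tau_i/b_i$. On the other hand, $e^{\varphi^*}=\prod_ie^{\Lambda_i^*-m_i^*}$. Each factor is at most $1$, and each long factor is at most $C\tau_i/b_i$. Thus $V\ge ce^{\varphi^*}$.

If instead $x_\sh>1/(4K)$, then $\sigma_\sh\ge c$ and
\[
\tP(0\le S_\sh-\tE S_\sh\le C)\ge c/(1+\sigma_\sh).
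\]
For large $\sigma_\sh$ this follows from the Berry--Esseen theorem. For bounded $\sigma_\sh$, the fourth central moment is at most $C\sigma_\sh^4$, so $\tP(S_\sh\ge\tE S_\sh)\ge c$, and Chebyshev's inequality bounds the overshoot. Independently, with tilted probability at least $c$, every long variable equals $b_i$. This gives \eqref{eq:window}.

In the remaining cases $\nu>\nu_0$. Put $\ell=\log\nu$. By \eqref{eq:long}, the indices with $b_i>3\ell$ contribute at most $1$ to the sum of the tilted absolute third central moments. So for any set of indices with tilted variance $v\ge1$, the Berry--Esseen error is at most $C\ell/\sqrt v$.

\emph{Case 2: $\sigma_\sh\ge\ell^2$.} We have $\tP(|S_\lo-\tE S_\lo|\le\sigma_\sh)\ge c\sigma_\sh/\sigma_*$, by Chebyshev's inequality if $\sigma_\lo\le\sigma_\sh/2$ and by Berry--Esseen otherwise. Given any such value of $S_\lo$, Berry--Esseen for $S_\sh$ shows that $s\le S\le s+C$ with tilted probability at least $c/\sigma_\sh$. This gives \eqref{eq:window}.

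\emph{Case 3: $\sigma_\sh<\ell^2$.} Now $s$ may lie in a gap of the tilted law, and we move the gap. Here $x_\sh\le C\ell^4$ and $\sigma_*\le C\sqrt\nu$. Both $\mu_\lo$ and $\sum_{i\text{ long}}(b_i-m_i^*)$ are at most $B_\lo/(4K)$. Hence $s-\mu\ge B_\lo/2$, and \eqref{eq:regular} shows that $\mu$ and $B-s$ are at least $B_\lo/(2K)$. It follows that
\[
\min(\mu_\sh,\ B_\sh-\mu_\sh)\ge B_\lo/(4K)\ge\nu .
\]
Summing \eqref{eq:contract} over the short indices now gives $|\lambda-1|\le C\ell^4/\nu$.

By Chebyshev's inequality if $\sigma_*\le C\ell$, and by Berry--Esseen otherwise, there is a number $z$ with $|z|\le C\ell$ and
\[
\tP(s+z+1\le S\le s+z+2)\ge c/(1+\sigma_*).
\]
Contract the short variables towards $0$ if $z\ge0$, or towards $b_i$ if $z<0$, by the common factor $1-\alpha$ that changes their total mean by $-z$. Then $\alpha\le C\ell/\nu$, and the sum becomes $S'=S-z-\alpha(S_\sh-\mu_\sh)$. The last term exceeds $1$ in absolute value with tilted probability at most $C\ell^{10}/\nu^2$.

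Next restore the total mean by adding $z/\nu$ to the mean of each long variable, keeping its support. Each of the $\nu$ likelihood ratios is $1+O(\ell/\nu)$ and has tilted mean $1+\lambda z/\nu$. By Chebyshev's inequality for the sum of their logarithms, their product is at least $e^{\lambda z-1}$ except with tilted probability $C\ell^2/\nu$. Both exceptional probabilities are negligible compared with $1/\sqrt\nu$. So \eqref{eq:tilt} gives
\[
V\ge c\,e^{\varphi^*}e^{(\lambda-1)z}/(1+\sigma_*),
\]
and $|(\lambda-1)z|\le1$.
\end{proof}

\begin{lemma}\label{lem:slack}
For each $\eta\in(0,1)$ there are two-point laws with $a\le\mu-c\eta$ and $\P(S\ge s+c\eta)\ge(1-\eta)V$.
\end{lemma}

\begin{proof}
Write an optimal solution as $X_i=l_i+d_iZ_i$, with $d_i\ge0$ and $Z_i$ Bernoulli with mean $p_i\in(0,1)$. Let $q_i=\P(Z_i=1\mid S\ge s)\ge p_i$ and $w_i=\min(d_i,1)$. Put
\[
k=\sum_iw_i(q_i-p_i),\qquad v=\sum_iw_id_ip_i(1-p_i).
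\]
Since $\E[S\mid S\ge s]\ge s$, we get from \eqref{eq:long} that
\[
x_\sh+\sum_{i\text{ long}}(b_i-K-1)\le s-\mu\le\sum_id_i(q_i-p_i)\le\sum_{i\text{ long}}(b_i-D_0)+D_0k .
\]
Thus $D_0k\ge\nu+x_\sh$. By \eqref{eq:size} and Lemma~\ref{lem:lower}, $k\ge c$ and $\varphi^*-\log V\le C_1k$ for a constant $C_1$.

Let $\P_\alpha$ have density proportional to $\exp(\alpha\sum_iw_iZ_i)$. Under $\P_\alpha$ the total mean changes by $\alpha v$ times a factor in $[e^{-|\alpha|},e^{|\alpha|}]$. By \eqref{eq:jensen},
\[
\log\P_\alpha(S\ge s)\ge\log V+\alpha k-\alpha^2e^{|\alpha|}v .
\]
For $\alpha>0$, \eqref{eq:tilt} bounds the left side by $\varphi^*+\lambda\alpha e^\alpha v$. Taking $\alpha=2C_1$ gives $k\le Cv$, and so $v\ge c$.

Now take $\alpha=-\beta/v$, with $\beta$ a small constant multiple of $\eta$. The total mean falls by at least $\beta/3$, and the log-probability falls by at most $C\beta\le\eta$. Finally, replace $X_i$ by $X_i+\zeta(b_i-X_i)$, where $\zeta=\beta/(12(B-\mu))\le1/2$. The total mean is then at most $\mu-\beta/12$. The threshold rises by $\zeta(B-s)\ge\beta/(12K)$.
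\end{proof}

\subsection*{The structure of nearly optimal laws}

Let $h$ be an integer with $h\ge\log\log(3n)$, and assume that $h$ exceeds a sufficiently large constant depending on $K$. The final relative error will be $C/h$. Put
\[
\delta=h^{-2},\qquad \Omega=h^5,\qquad D=h^6,\qquad M=e^{2h},\qquad \gamma=2^{-h^7}.
\]

For any set of independent summands, define $\|\omega\|^2=\sum_i(1-|\phi_i(\omega)|^2)$, so that $|\phi(\omega)|\le e^{-\|\omega\|^2/2}$. If $X_i'$ is an independent copy of $X_i$, then $1-|\phi_i(\omega)|^2=\frac12\tE|1-e^{\ii\omega(X_i-X_i')}|^2$. It follows that $\|\cdot\|$ is even and subadditive, and that
\begin{equation}\label{eq:norm}
\|\omega\|\le\sigma|\omega|\ \text{ for all }\omega,\qquad \|\omega\|\ge\sigma|\omega|/2\ \text{ if }|\omega|\max_ib_i\le1 .
\end{equation}
Suppose that the indices with $b_i>M$ contribute at most $1$ to $\sigma^2$. Then every unit interval $I$ satisfies
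\begin{equation}\label{eq:conc}
\tP(S\in I)\le\frac{CM}{1+\sigma},\qquad \int_I|\phi(\omega)|^{1/2}\,d\omega\le\frac{CM}{1+\sigma}.
\end{equation}
To see this, discard those indices. The first bound follows from Berry--Esseen. For the second, let $\omega_1$ minimize $\|\cdot\|$ on an interval of length $1/M$. On that interval $2\|\omega\|\ge\|\omega-\omega_1\|\ge\sigma|\omega-\omega_1|/2$, and we integrate a Gaussian function.

For a two-point law, let $l_i\le u_i$ be the atoms, $p_i>0$ the probability of $u_i$, and $y_i$ the tilted probability that $X_i<u_i$. Call $i$ \emph{very long} if $b_i>D$.

\begin{lemma}\label{lem:rigid}
Suppose that two-point laws satisfy $a\le\mu$ and $\P(S\ge s')\ge V/2$ for some $s'\ge s$. Let $J=\tE[e^{s-S};S\ge s']$. Then the indices with $b_i>M$ contribute at most $1$ to $\sigma^2$, and
\[
\Delta\le Ch,\qquad J\ge e^{-Ch}/(1+\sigma),\qquad \log(1/J)\le Ce^h .
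\]
For very long $i$, we have $\max(a_i,\,b_i-u_i)\le Ch$ and $y_i\le e^{-2b_i/3}$.
\end{lemma}

\begin{proof}
By \eqref{eq:tilt} and Lemma~\ref{lem:lower},
\begin{equation}\label{eq:apriori}
e^{-\Delta}J\ge c/(1+\sigma_*).
\end{equation}
So $\Delta$ and $\log(1/J)$ are at most $C\log(3n)\le Ce^h$. To improve the bound on $\Delta$, we show that $\sigma$ cannot be much smaller than $\sigma_*$. We first prove that, for every $i$,
\begin{equation}\label{eq:pervar}
c\,\sigma_i^{*2}\le C(\Delta_i+\sigma_i^2)+(1-\lambda)(m_i-m_i^*).
\end{equation}

Let $i$ be short. From $\Lambda_i\le m_i$ we obtain
\[
\lambda(m_i^*-\tau_i)-(m_i^*-\Lambda_i^*)\le\Delta_i+\lambda(m_i-a_i)+(1-\lambda)(m_i-m_i^*).
\]
If $\tau_i\in\{0,b_i\}$, the left side and $\sigma_i^*$ both vanish. Otherwise the tilting density of the reference law is $R=1+\lambda(X_i-\tau_i)\le e^{D_0}$. The left side is then the tilted reference mean of $R-1-\log R\ge c(R-1)^2$, so it is at least $c\sigma_i^{*2}$. Together with \eqref{eq:short}, this gives \eqref{eq:pervar}.

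Let $i$ be long. We have $ce^{-\Delta_i}\xi(b_i)\le\E e^{X_i}\le(1+a_i)\xi(u_i)$ and $l_i\le a_i\le C(1+\Delta_i)$. Therefore
\begin{equation}\label{eq:longlaw}
b_i-u_i\le C(1+\Delta_i),\qquad y_i\le Cb_ie^{C\Delta_i-b_i},
\end{equation}
and so $b_i-m_i\le b_i-u_i+b_iy_i\le C(1+\Delta_i)$. If $\Delta_i$ is below a small constant, Lemma~\ref{lem:stable} gives more. In turn, it yields $a_i\in[1/(4K),2K]$, $(1-p_i)l_i\le C\Delta_i$, $p_iu_i\asymp1$, $b_i-u_i\le C\Delta_i$ and $p_i\le1/2$. Then $y_i\asymp b_ie^{-b_i}$, so $\sigma_i\asymp\sigma_i^*$ and $b_i-m_i\le C(\Delta_i+\sigma_i^2)$. Whether or not $\Delta_i$ is small, \eqref{eq:long} now gives
\[
\sigma_i^{*2}+|m_i-m_i^*|\le C(\Delta_i+\sigma_i^2),
\]
which implies \eqref{eq:pervar}.

If $b_i>M$, then \eqref{eq:longlaw} gives $y_i\le e^{-b_i/2}$. Since $n\le\exp(e^h)$, these indices contribute at most $1$ to $\sum_i\sigma_i^2e^{b_i/M}$. Hence $\log\tE e^{\alpha(S-m)}\le2$ for $\alpha=\pm1/(M+\sigma)$. For both signs $J\le\tE e^{\alpha(S-s)}$, so
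\[
|m-s|\le\big(2+\log(1/J)\big)(M+\sigma)\le M(M+\sigma).
\]
Summing \eqref{eq:pervar} gives $\sigma_*\le C(M+\sigma)$. Now \eqref{eq:apriori} and \eqref{eq:conc} give
\[
\frac{c}{M(1+\sigma)}\le e^{-\Delta}J\le J\le\frac{CM}{1+\sigma}.
\]
This proves the bounds on $\Delta$ and $J$. The last claims follow from Lemma~\ref{lem:stable} and \eqref{eq:longlaw}.
\end{proof}

\begin{lemma}\label{lem:freeze}
There are two-point laws with $a\le\mu-\delta$ and $\P(S\ge s+4\delta)\ge(1-2/h)V$ in which every very long variable is supported on $\{0,b_i\}$ and has mean
\begin{equation}\label{eq:frozen}
a_i=z/\lambda-1/\xi(b_i).
\end{equation}
Here $z\in(0,h^2]$ is a multiple of $2^{-h^2}/n$ that does not depend on $i$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:slack}, we may start with $a\le\mu-2\delta$ and $\P(\cE)\ge(1-1/h)V$, where $\cE=\{S\ge s+5\delta\}$. Lemma~\ref{lem:rigid} applies. All sums in this proof run over very long indices.

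Let $\bar y_i=\P(X_i=l_i\mid\cE)$. Applying \eqref{eq:conc} to $S-X_i$ gives
\begin{equation}\label{eq:ybar}
\bar y_i=y_i\,\tE[e^{s-S}1_\cE\mid X_i=l_i]/J\le y_ie^{Ch}\le e^{-D/2}.
\end{equation}
Move each $l_i$ to $0$ and each $u_i$ to $b_i$. Lemmas~\ref{lem:stable} and~\ref{lem:rigid} give $p_i\le1/2$, $\sum l_i\le Ch^2$ and $\sum p_i(b_i-u_i)\le Ch^3/D\le\delta$. So the total mean rises by at most $\delta$. By \eqref{eq:ybar} and Markov's inequality, the conditional probability given $\cE$ that $S$ falls by more than $\delta$ is at most $Ch^4e^{-D/2}$.

We now reuse the notation for the new laws and $\cE=\{S\ge s+4\delta\}$. Lemma~\ref{lem:rigid} and \eqref{eq:ybar} apply again. Put $z_i=\lambda(a_i+1/\xi(b_i))$. Then $\Delta_i=z_i-1-\log z_i$, so $e^{-Ch}\le z_i\le Ch$ and $\sum(z_i-1)^2\le Ch^2$. Replace every $z_i$ by their average $z$, which preserves the total mean. Let $\beta_i$ be the change in the log-odds of $X_i=b_i$, and let $y_i'\le e^{-D/2}$ be the new tilted probability of $0$. Then $\sum\beta_i^2\le e^{Ch}$.

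Write $\mathrm{kl}$ for the relative entropy of Bernoulli laws. The logarithm of the $i$th likelihood ratio has tilted mean $\log(z/z_i)-\mathrm{kl}(y_i\|y_i')$. So the right side of \eqref{eq:jensen} equals
\[
\sum\log(z/z_i)-\sum\mathrm{kl}(y_i\|y_i')-\sum\beta_i(\bar y_i-y_i).
\]
The first sum is nonnegative by concavity. The second is at most $e^{-D/2}\sum\beta_i^2$. For the third, the density of $\P(\cdot\mid\cE)$ with respect to the product measure $\tP$ is at most $1/J$. Superadditivity of relative entropy gives
\[
\sum(\bar y_i-y_i)^2\le2e^{-D/2}\sum\mathrm{kl}(\bar y_i\|y_i)\le2e^{-D/2}\log(1/J).
\]
By Cauchy--Schwarz, $\log\P(\cE)$ falls by at most $e^{Ch-D/4}$.

Finally, round $z$ down to the stated grid. This lowers the mean, and it multiplies the probability of each outcome by at least $1-e^{Ch}2^{-h^2}$.
\end{proof}

We call the laws from Lemma~\ref{lem:freeze} the \emph{target}. The next lemma says which of its features the algorithm must reproduce.

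\begin{lemma}\label{lem:compare}
Suppose that laws marked by a prime agree with the target at all very long indices, and that
\[
a'\le a+\delta,\qquad \Lambda'\ge\Lambda-\delta,\qquad |\sigma'^2-\sigma^2|\le1,\qquad \sup_{|\omega|\le\Omega}|\phi'(\omega)-\phi(\omega)|\le e^{-h^2}.
\]
Then they belong to $\cM_{\bb,\mu}$, and $\P'(S\ge s)\ge(1-C/h)V$.
\end{lemma}

\begin{proof}
Feasibility is clear, and \eqref{eq:conc} holds for both sets of laws. Let $f(x)=e^{-x}\Phi(h^3(x-2\delta))$, with $\Phi$ the standard normal distribution function. The normal tail bound gives
\[
(1-e^{-2h^2})\,e^{-x}1_{\{x\ge4\delta\}}\le f(x)\le e^{-x}1_{\{x\ge0\}}+e^{-2h^2-|x|}.
\]
Integration by parts gives $|\hat f(\omega)|\le2\exp(-\omega^2/(2h^6))$. On $[-\Omega,\Omega]$ we have
\[
|\phi'-\phi|\le e^{-h^2/2}\big(|\phi|^{1/2}+|\phi'|^{1/2}\big).
\]
Use Fourier inversion, and apply \eqref{eq:conc} on each unit interval, both inside and outside $[-\Omega,\Omega]$. This gives
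\[
|\tE'f(S-s)-\tE f(S-s)|\le e^{-h^2/3}/(1+\sigma).
\]
Let $J=\tE[e^{s-S};S\ge s+4\delta]$. The two displayed bounds on $f$ and the first part of \eqref{eq:conc} now give
\[
\tE'[e^{s-S};S\ge s]\ge(1-e^{-2h^2})J-2e^{-h^2/3}/(1+\sigma)\ge(1-1/h)J,
\]
where the last step uses Lemma~\ref{lem:rigid}. The claim follows from \eqref{eq:tilt}.
\end{proof}

\subsection*{Searching for the target}

We now treat the indices with $b_i\le D$. Describe a two-point law by $(l,d,q)$, where its atoms are $l$ and $l+d$, and $q$ is the \emph{tilted} probability of $l+d$. The quantities $a_i$, $\Lambda_i$, $\sigma_i^2$ and $\phi_i(\omega)$, for $|\omega|\le\Omega$, are $e^{CD}$-Lipschitz in these parameters.

A twice differentiable function $F$ differs from its chord on $[0,b_i]$ by at most $\|F''\|_\infty x(b_i-x)$. Apply this and Lemma~\ref{lem:stable} to $F(x)=x^ke^{(1+\ii\omega)x}$, for $k\le2$. Since $e^{CD}\gamma^{1/2}\le\gamma^{1/3}$, we obtain:
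\begin{equation}\label{eq:near}
\parbox{0.85\textwidth}{if $\Delta_i\le4\gamma$, then $a_i$, $\Lambda_i$, $m_i$, $\sigma_i^2$ and $\phi_i(\omega)$ are within $\gamma^{1/3}$ of their reference values, for all complex $\omega$ with $|\omega|\le h^{18}$ and $|\operatorname{Im}\omega|\le1$.}
\end{equation}

Sort the lengths $b_i\le D$ into bins of width $\gamma^4$, and let $N=\gamma^{-2}$. Form a set $\cF$ by taking all indices from each bin with at most $2N$ members, and any $N$ indices from each other bin. Let $\cN$ consist of the remaining indices with $b_i\le D$. Then $|\cF|\le\gamma^{-7}$, and a bin that meets $\cN$ has more than $N$ members in $\cN$.

Truncation shows that $\psi_i$ is a nondecreasing $1$-Lipschitz function of $b_i$. So within a bin, the reference law of a shorter interval has deficiency at most $\gamma^4$ on a longer one. By \eqref{eq:near}, reference values within a bin differ by at most $\gamma^{1/3}$.

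The target has at most $Ch/\gamma\le N$ laws with $\Delta_i>\gamma$. Move those in $\cN$ into $\cF$ by exchanging them, within bins, for laws with $\Delta_i\le\gamma$. Lower atoms by at most $\gamma^4$ where needed to fit the new intervals. Then round $(l,d,q)$ down to multiples of $\gamma^8$ on $\cF$, and to multiples of $\gamma^2/n$ on $\cN$. We call laws with such parameters \emph{grid laws}, and we call the result the \emph{rounded target}. These steps change $a$, $\Lambda$, $\sigma^2$ and $\phi|_{[-\Omega,\Omega]}$ by at most $\gamma^{1/2}$. Afterwards $\Delta_i\le2\gamma$ for every $i\in\cN$.

Say that a choice of laws on an index set \emph{matches} the rounded target if, with sums and products taken over that set,
\[
a'\le a+\delta/3,\qquad \Lambda'\ge\Lambda-\delta/3,\qquad |\sigma'^2-\sigma^2|\le1/3,\qquad \sup_{|\omega|\le\Omega}|\phi'-\phi|\le e^{-h^2}/3 .
\]

\begin{lemma}\label{lem:dp}
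In time $\exp(h^{O(1)})$ one can list choices of laws on $\cF$, one of which matches the rounded target.
\end{lemma}

\begin{proof}
Divide the range of $(q,d)$ into at most $h^{12}$ cells with sides $1/50$ and $1/(50\Omega)$. The \emph{signature} of a choice of grid laws consists of
\begin{itemize}
\item the sum of the $l_i$;
\item the sum of the $a_i$, each rounded to a multiple of $\gamma^8$;
\item for each cell and all $j,k\ge0$ with $j+k\le h^8$, the sum of $q_i^jd_i^k$ over the laws in that cell.
\end{itemize}
Signatures are additive and have $h^{O(1)}$ bits. Dynamic programming over the indices therefore finds, for each attainable signature, a choice that maximizes $\Lambda$.

Consider the choice with the signature of the rounded target. The conditions on $a$ and $\Lambda$ hold, and the variances $\sum q_i(1-q_i)d_i^2$ are equal. It remains to compare characteristic functions.

Fix $|\omega|\le\Omega$ and a cell with corner $(q_0,d_0)$. Let $F(q,d)=1-q+qe^{\ii\omega d}$ and $F_0=F(q_0,d_0)$, and put
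\[
F_i(z)=F\big(q_0+z(q_i-q_0),\ d_0+z(d_i-d_0)\big).
\]
For complex $|z|\le2$ we have $|F_i(z)-F_0|\le1/4$. If $F_0\ne0$, the signature determines the Taylor coefficients of $\sum_i\log(F_i/F_0)$ at $0$ up to order $h^8$, where $i$ runs over the cell. It therefore determines those of $\prod_iF_i$. The latter also holds if $F_0=0$, as one sees by adding a constant to $F$ and letting it tend to zero.

If $|F_0|\le1/2$, both products are bounded by $1$ on the disc. By Schwarz's lemma they differ at $z=1$ by at most $2^{-h^8}$. If $|F_0|>1/2$, both sums of logarithms are bounded by $|\cF|$ on the disc, so they differ at $z=1$ by at most $|\cF|2^{-h^8}$. The products have modulus at most $1$ at $z=1$, so the same bound holds for them. Multiplying over cells gives $|\phi'-\phi|\le h^{12}\gamma^{-7}2^{-h^8}$.
\end{proof}

\begin{lemma}\label{lem:lp}
In time $n^{O(1)}\exp(h^{O(1)})$ one can list choices of laws on $\cN$, one of which matches the rounded target.
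\end{lemma}

\begin{proof}
In this proof $\sigma$, $\phi$ and $\|\cdot\|$ refer to the rounded target on $\cN$. The \emph{menu} of $i$ consists of its grid laws with $\Delta_i\le3\gamma$.

\emph{Step 1: locating the relevant frequencies.} Let $w_0=1/(20D)$. We claim that there are $\omega_0\in[0,\Omega]$ and $w\in(0,w_0]$, both multiples of $1/(20nh^{20})$, such that
\begin{equation}\label{eq:peak}
\|\omega_0\|\le e^h,\qquad w\sigma\le e^h,
\end{equation}
and such that every $\omega\in[-\Omega,\Omega]$ with $\|\omega\|\le2h$ lies in one of the \emph{windows} $[j\omega_0-w,\,j\omega_0+w]$, $|j|\le h^{12}$.

If $w_0\sigma\le e^h$, take $\omega_0=w=w_0$. Otherwise take $w=e^h/\sigma$. If no $\omega\in[w_0,\Omega]$ has $\|\omega\|\le2h$, then $\omega_0=0$ works by \eqref{eq:norm}. In the remaining case, let $\rho_k=2h(2h^{12})^k$, and let $\omega^{(k)}$ be the least $\omega\ge w_0$ with $\|\omega\|\le\rho_k$. These numbers are nonincreasing and lie in $[w_0,\Omega]$. So $\omega^{(k+1)}>\omega^{(k)}/2$ for some $k=O(\log h)$, and then $2\rho_{k+1}\le e^{h/2}$. Take $\omega_0=\omega^{(k)}$.

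Let $|\omega|\le\Omega$ and $\|\omega\|\le2h$, and let $j\omega_0$ be the multiple of $\omega_0$ nearest to $\omega$. Then $|j|\le h^{12}$, and subadditivity gives $\|\omega-j\omega_0\|\le\rho_{k+1}$. As $|\omega-j\omega_0|<\omega^{(k+1)}$, we must have $|\omega-j\omega_0|<w_0$. Now \eqref{eq:norm} gives $|\omega-j\omega_0|\le e^{h/2}/\sigma$. Since $\sigma\le D\sqrt n$, rounding $\omega_0$ and $w$ down to the grid moves each center and radius by at most $1/\sigma$. This proves the claim.

\emph{Step 2: additive statistics.} By \eqref{eq:near}, menu laws in one bin have nearly the same $\phi_i(\omega_0)$, and the bin has more than $N$ members in $\cN$. So every menu law satisfies
\[
1-|\phi_i(\omega_0)|^2\le e^{2h}/N+C\gamma^{1/3}\le\gamma^{1/4}.
\]
Let $\theta_i$ be the argument of $\phi_i(\omega_0)$ nearest to the principal argument of $\phi_i^*(\omega_0)$. For $|j|\le h^{12}$ and complex $|z|\le2$, define
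\[
G_{ij}(z)=\log\big(e^{-\ii j\theta_i-\ii wzm_i}\,\phi_i(j\omega_0+wz)\big).
\]
To bound this, let $Y\in[-\pi,\pi]$ equal $\omega_0X_i-\theta_i$ modulo $2\pi$. Then $\tE\sin Y=0$ and $\tE(1-\cos Y)=1-|\phi_i(\omega_0)|$. So $\tE Y^2$ and $|\tE Y|$ are at most $C(1-|\phi_i(\omega_0)|^2)$. The argument of the logarithm is $\tE\exp(\ii jY+\ii wz(X_i-m_i))$. By a second-order expansion it differs from $1$ by at most
\[
Cj^2\big(1-|\phi_i(\omega_0)|^2\big)+8w^2\sigma_i^2\le1/2 .
\]
Thus $G_{ij}$ is analytic on the disc, with the principal logarithm. Moreover, $|\sum_iG_{ij}|\le e^{3h}$ for any choice from the menus that satisfies \eqref{eq:peak} up to a factor $2$.

Attach two kinds of statistics to each menu law:
\begin{itemize}
\item the five numbers $a_i$, $\Lambda_i$, $m_i$, $\sigma_i^2$ and $\theta_i$;
\item the number $1-|\phi_i(\omega_0)|^2$, and the real and imaginary parts of the Taylor coefficients of each $G_{ij}$ up to order $h^3$.
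\end{itemize}
Totals of the first kind are $O(nD^2)$. There are $O(h^{15})$ totals of the second kind, and for the rounded target they are at most $e^{3h}$ in absolute value. We can therefore enumerate $\omega_0$, $w$ and all totals, the last to accuracy $e^{-2h^2}$, with $n^{O(1)}\exp(h^{O(1)})$ guesses.

\emph{Step 3: a linear program.} For each guess, seek a probability vector on each menu, subject to two sets of linear constraints on the averaged statistics. First, each total is within $2e^{-2h^2}$ of its guess. Second, the total of $1-|\phi_i(\omega)|^2$ is at least $4h^2-1$ at each point of a $1/(nD)$-net of the part of $[-\Omega,\Omega]$ outside the windows. For the correct guess, the rounded target is feasible.

Given a solution, fix the averaged totals of all statistics, and also those of $q_i(1-q_i)d_i^{2k}$ for $1\le k\le e^{2h}$. These are at most $e^{3h}$ equations. Pass to a vertex of the set of probability vectors that satisfy them. At most $e^{3h}$ menus then carry a nondegenerate vector, and we choose a law arbitrarily from each of those. Output the resulting laws.

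By \eqref{eq:near} and Cauchy's estimates, the statistics of two laws on one menu differ by at most $\gamma^{1/4}$. So for the correct guess, all totals are within $4e^{-2h^2}$ of those of the rounded target. On the $j$th window, for $-1\le z\le1$,
\[
\phi(j\omega_0+wz)=\exp\Big(\ii j\sum_i\theta_i+\ii wz\sum_im_i+\sum_iG_{ij}(z)\Big),
\]
and likewise for $\phi'$. The two exponents have nonpositive real parts and differ by at most $Ch^{12}e^{-2h^2}+Ce^{3h}2^{-h^3}$. This bounds $|\phi'-\phi|$ on the windows.

Outside the windows, use $1-|\phi_i(\omega)|^2=2q_i(1-q_i)(1-\cos\omega d_i)$. The extra equations preserve the Taylor expansion of its total through order $2\lfloor e^{2h}\rfloor$. The remainder on $[-\Omega,\Omega]$ is negligible, since $n\le\exp(e^h)$. So passing to the vertex costs at most $1$. The arbitrary choices cost at most $1$ by \eqref{eq:near}, and leaving the net costs at most $1$. Hence $|\phi|$ and $|\phi'|$ are both at most $e^{2-2h^2}$ outside the windows.
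\end{proof}

\begin{theorem*}[Restatement of Theorem~\ref{thm:main}]
For a $K$-regular instance, one can find $U$ and two-point laws $\bp\in\cM_{\bb,\mu}$ with $V\le U\le(1+\eps)\P_{\bp}(S\ge s)$ in time $\exp(C_K\eps^{-A})L^A$.
\end{theorem*}

\begin{proof}
Take $h=\lceil C/\eps+\log\log(3n)\rceil$. Form all combinations of a grid value of $z$ in \eqref{eq:frozen}, a choice from Lemma~\ref{lem:dp}, and a choice from Lemma~\ref{lem:lp}. Discard those that are not in $\cM_{\bb,\mu}$. By Lemma~\ref{lem:compare}, some remaining candidate has $\P(S\ge s)\ge(1-\eps/4)V$.

To evaluate a candidate, compute the functions $x\mapsto\P(X_1+\cdots+X_k\ge x)$ recursively in $k$. After each step, round positive values down to powers of $1-\eps/(4n)$. Every positive tail probability is at least the product of the smallest atom masses. So these monotone step functions have polynomially many steps in $1/\eps$ and the bit length of the candidate. The result is a lower estimate within a factor $1-\eps/4$. Return the candidate with the largest estimate, and let $U$ be that estimate divided by $(1-\eps/4)^2$. Then $V\le U\le(1+\eps)\P_{\bp}(S\ge s)$.

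Neither the exact minimizer $(t,\lambda)$ nor real arithmetic is needed. In the original units,
\[
1/K\le\lambda\le K,\qquad \frac1{KB}\le t\le\frac{n\log(B/\mu)}{B-s}.
\]
The last bound holds because Bernoulli laws with parameter $\mu/B$ give $0\ge\varphi^*\ge n\log(\mu/B)+t(B-s)$. So we may try all pairs in a geometric grid of ratio $1+\gamma^{10}/n^2$. For the nearest pair, the means \eqref{eq:frozen} and all statistics of laws with $b_i\le D$ are perturbed by at most $\gamma^9/n^2$. This is far below every tolerance used above. A length that close to $D$ or to the edge of a bin may be classified either way. Elementary functions are evaluated to the same accuracy. The candidates are then rational laws, whose feasibility is checked exactly.

The total time is $\exp(h^{O(1)})L^{O(1)}$, with absolute exponents. Since $\exp((\log\log 3n)^{O(1)})=O(n)$, this is the stated bound.
\end{proof}

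\begin{corollary*}[Restatement of Corollary~\ref{cor:general}]
If $\|\bb\|_2/K\le x<B$, then $W_{\bb}(x)$ can be computed within a factor $1+\eps$ in time $\exp(C_K\eps^{-A})$ times a polynomial in $L$ and $B/(B-x)$.
\end{corollary*}

\begin{proof}
Append $n'\ge16n$ intervals of length $4B/n'$, and take $\mu=2B$ and $s=2B+x$. The new instance has odds ratio at most $9/4$. Hoeffding's bound on the moment generating function gives $\varphi^*\le-x^2/\|\bb\|_2^2$. So the instance is $K^2$-regular. Let $V'$ be its value and $t$ its optimal tilt. Making the new variables constant shows that $W_{\bb}(x)\le V'$.

Put $p=(B-x)/(2B)$. Give the original variables Bernoulli laws with parameter $p$, and make the new ones constant so that the total mean is $\mu$. This shows that $W_{\bb}(x)\ge p^n$ and that $0\ge\varphi^*\ge n\log p+tBp$. Hence $tB\le n/p^2$.

Take the laws from Lemma~\ref{lem:slack} with $\eta=\eps/10$. If their sum reaches $s+c\eta/t$, then either the original variables exceed their mean by $x$, or the new ones exceed theirs by $c\eta/t$. By \eqref{eq:hoeffding},
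\[
(1-\eta)V'\le W_{\bb}(x)+\exp(-c\eta^2p^4n'/n^2).
\]
For $n'=\lceil Cn^3/(p^5\eta^3)\rceil$, the last term is at most $\eta p^n\le\eta W_{\bb}(x)$. Now apply Theorem~\ref{thm:main} to $V'$ with accuracy $\eta$.
\end{proof}

\subsection*{Hardness}

\begin{theorem*}[Restatement of Theorem~\ref{thm:hard}]
Computing $V_{\bb,\mu}(s)$ within a factor $1+2^{-n-3}$ is \#P-hard.
\end{theorem*}

\begin{proof}
The notation here is independent of the earlier proofs. Given positive integers $\alpha_1,\ldots,\alpha_r,T$ and an integer $0\le j\le r$, let $Z$ be the number of $j$-element sets of indices whose $\alpha$-sum is below $T$. Computing $Z$ is \#P-hard, because summing over $j$ counts knapsack solutions \citep[see][]{gopalan}.

Put $m=10r+40$, $n=r+2m$, $k=m+j$ and $H=T+\sum_i\alpha_i$. Let $w_1,\ldots,w_n$ consist of the $\alpha_i$, $m$ copies of $H$, and $m$ copies of $-H$. Call a $k$-element set of indices \emph{bad} if its weight is below $T-mH$, and \emph{good} otherwise. A bad set contains every copy of $-H$ and no copy of $H$. So there are exactly $Z\le2^r$ bad sets. Define
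\[
\zeta=(nH)^{-2n},\qquad b_i=1+\zeta w_i,\qquad s=k+\zeta(T-mH),\qquad \mu=\zeta^{2n+3},
\]
and
\[
\Gamma=\max\Big\{\sum_{I\text{ good}}\prod_{i\in I}y_i:\ y_i\ge0,\ \sum_iy_i=n\Big\}.
\]

We first show that $(n/\mu)^kV$ is within $1/10$ of $\Gamma$. For the lower bound, take a maximizer $y$ and let $X_i=b_i$ with probability $\mu y_i/(nb_i)$, and $X_i=0$ otherwise. The outcomes in which exactly a good set is nonzero give $V\ge(1+H\zeta)^{-k}(1-2\mu)(\mu/n)^k\Gamma$.

For the upper bound, take any feasible laws and let $I=\{i:X_i>\zeta/(2n)\}$. If $S\ge s$, then $\sum_{i\in I}X_i>s-\zeta$. So either $|I|>k$, or $I$ is a good set and $X_i\ge1-3nH\zeta$ for every $i\in I$. Markov's inequality and independence give
\[
V\le(2n\mu/\zeta)^{k+1}+(1-3nH\zeta)^{-k}(\mu/n)^k\,\Gamma .
\]
Since $\Gamma\le n^k$, both errors are as small as claimed.

Next we evaluate $\Gamma$. The choice $y=\boldsymbol 1$ gives $\Gamma\ge\binom nk-Z$. By Maclaurin's inequality, the sum over \emph{all} $k$-element sets is at most
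\[
\binom nk\Big(1-\frac{\|y-\boldsymbol1\|_2^2}{n(n-1)}\Big)^{k/2}\le\binom nk\Big(1-\frac{\|y-\boldsymbol1\|_2^2}{n^2}\Big).
\]
As $\binom nk\ge2^m$, a maximizer satisfies $\|y-\boldsymbol1\|_2\le n2^{(r-m)/2}$. The bad sets then contribute at least $Z(1-kn2^{(r-m)/2})\ge Z-1/10$. Hence $\Gamma\le\binom nk-Z+1/10$.

Thus $(n/\mu)^kV$ is within $1/5$ of the integer $\binom nk-Z<2^n$. An approximation within a factor $1+2^{-n-3}$ therefore determines $Z$.
\end{proof}

\end{document}
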